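# Instance-Optimal Perfect Sampling from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to draw exact samples from an unknown distribution $\mathcal D$ on $n$ items, when the compared pairs come from a distribution $\mathcal Q$ that the algorithm does not control. Assuming that compared items have masses within a constant factor, Fotakis, Kalavasis and Tzamos obtained one sample from $\widetilde O(n^2/\lambda)$ comparisons, where $\lambda$ is the Fiedler eigenvalue of $\mathcal Q$. They asked whether this is tight.

We show that the relevant parameter is instead the constant $\kappa=\kappa(\mathcal Q,\mathcal D)\le 1/(4\lambda)$ of a Moser–Trudinger inequality. On every instance, every perfect sampler needs $\Omega(m(\kappa+n)+n\log n)$ comparisons to produce $m$ samples. Under the same assumption on the masses, a single efficient algorithm matches this bound up to a constant factor, for every target and every $m$, whenever the supported pairs have probability $\Omega(1/n)$. For arbitrary connected $\mathcal Q$, and with no assumption on the masses, a second algorithm obtains a sample from $O(R\log n)$ comparisons, where $R$ is the largest effective resistance of the Fisher information network.

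## 1 Introduction

Preference data often consist of comparisons between two alternatives. In the Bradley–Terry–Luce (BTL) model, a distribution $\mathcal D$ on $[n]$ describes the quality of the alternatives, and $x$ beats $y$ with probability $\mathcal D(x)/(\mathcal D(x)+\mathcal D(y))$. Most work on this model concerns estimating $\mathcal D$. Fotakis, Kalavasis and Tzamos [FKT22] introduced the problem of sampling from $\mathcal D$ with no error at all.

**Problem Formulation.** Throughout, $n\ge2$ and targets have full support.

**Definition 1** (Local Sampling Scheme, [FKT22]). Let $\mathcal Q$ be a distribution on unordered pairs of $[n]$. A call to $\mathrm{Samp}(\mathcal Q;\mathcal D)$, which we call a *comparison*, returns an independent pair from $\mathcal Q$ together with its BTL winner.

**Definition 2** (Perfect Sampler). A *perfect sampler* for $\mathcal Q$ is an algorithm with access to $\mathrm{Samp}(\mathcal Q;\mathcal D)$ that, for every target $\mathcal D$, halts almost surely and outputs $m$ independent samples from $\mathcal D$. We write $\mathrm{OPT}_m(\mathcal Q,\mathcal D)$ for the infimum, over perfect samplers for $\mathcal Q$, of the expected number of comparisons when the target is $\mathcal D$.

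The samplers in this infimum may know $\mathcal Q$ and may be tuned to the one target on which they are timed. They only have to remain correct on the other targets. The sampler of [FKT22] is perfect in this sense, and under the two conditions below it uses
$$O\big(n^2\log^2(n)\log(1/\delta)/\lambda(\mathcal Q)\big)$$
comparisons with probability $1-\delta$. Its authors left open whether the factor $n^2$ can be reduced, and how to prove a lower bound against arbitrary samplers. We consider a stronger question.

> **(Q):** *What is $\mathrm{OPT}_m(\mathcal Q,\mathcal D)$, and can one algorithm attain it without knowing $\mathcal Q$ or $\mathcal D$?*

**Conditions for Local Sampling Schemes.** We use the conditions of [FKT22]. The first is in force throughout. The second is used only to bound costs.

**Assumption 1** (Identifiability). The support $\mathcal E$ of $\mathcal Q$ is a connected graph on $[n]$.

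**Assumption 2** (Bounded Ratios). For all $\{x,y\}\in\mathcal E$, we have $1/\phi\le\mathcal D(x)/\mathcal D(y)\le\phi$.

**Contributions and Techniques.** For $f:[n]\to\mathbb R$, put $\Psi(f)=\log\mathbb E_{\mathcal D}e^{f}-\mathbb E_{\mathcal D}f$. Our parameter is
$$\kappa(\mathcal Q,\mathcal D)=\sup_{f\text{ nonconstant}}\ \frac{\Psi(f)}{\sum_{\{x,y\}}\mathcal Q(x,y)\,(f(x)-f(y))^2}.$$
This is the best constant in a discrete form of the Moser–Trudinger inequality [Mos71]. Let $\mathcal Q_{\min}$ and $\mathcal D_{\min}$ denote the smallest positive probabilities of $\mathcal Q$ and $\mathcal D$.

**Informal Theorem 1** (Instance-Optimal Sampling). *Every instance satisfies*
$$\mathrm{OPT}_m(\mathcal Q,\mathcal D)=\Omega\big(m(\kappa(\mathcal Q,\mathcal D)+n)+n\log n\big).$$
*If $\phi=O(1)$ and $\mathcal Q_{\min}=\Omega(1/n)$, then Algorithm 2 attains this bound up to a constant factor, for every $\mathcal D$ and every $m\ge1$.*

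This covers uniform comparisons on trees, planar graphs and all other graphs of bounded average degree. For large enough $m$, it also covers dense graphs whose edges have effective resistance $O(n)$ (Corollary 8). For the remaining instances we have the following bound.

**Informal Theorem 2** (Sampling on Arbitrary Graphs). *Algorithm 1 produces a perfect sample from $O(R\log n)$ comparisons in expectation, where $R$ is the largest effective resistance of the Fisher information network. Under Assumption 2, $R\le 8\phi/\lambda(\mathcal Q)$, and the cost is within a factor $O(\phi\log n\log(1/\mathcal D_{\min}))$ of $\mathrm{OPT}_1(\mathcal Q,\mathcal D)$.*

Thus the bound of [FKT22] improves by a factor of at least order $n^2\log n$ on every instance. Table 1 shows that the optimum can lie polynomially below $1/\lambda(\mathcal Q)$. Its first two rows have the same $\mathcal Q$ and the same $\phi$, so no bound in terms of these alone can be tight for both.

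| Graph | Target | $1/\lambda(\mathcal Q)$ | [FKT22] | Optimal cost (this work) |
|---|---|---|---|---|
| Path | $\mathcal D(i)\propto2^{-i}$ | $\Theta(n^3)$ | $\widetilde O(n^5)$ | $\Theta(n\log n)$ |
| Path | $\mathcal D(i)\propto2^{-\min\{i,n+1-i\}}$ | $\Theta(n^3)$ | $\widetilde O(n^5)$ | $\Theta(n^2)$ |
| Square grid | any | $\Theta(n^2)$ | $\widetilde O(n^4)$ | $\Theta(n\log n)$ |
| Complete | any | $\Theta(n)$ | $\widetilde O(n^3)$ | $\Theta(n\log n)$ |

*Table 1: One sample, with $\mathcal Q$ uniform on the edges and $\phi=O(1)$. The second row is the running example of [FKT22], who note that monotonicity saves a factor $n$ on the path.*

**Technical Overview.** Neither algorithm simulates a Markov chain on the comparison graph. Both use the fact that one extra win for $x$ multiplies the likelihood by a factor proportional to $\mathcal D(x)$. Suppose we can write the data as a residual plus one win, with weights that do not depend on who receives that win. Then its recipient has law $\mathcal D$ and is independent of the residual. Algorithm 1 finds such a decomposition of the vector of win counts.

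Moving a whole win between any two items brings in the largest resistance. To reach $\kappa$, Algorithm 2 moves the win fractionally, along electrical flows. It first converts the comparisons of each pair into an exact truncated Gaussian variable. For Gaussian data we give an explicit decomposition, and the Moser–Trudinger inequality shows that it succeeds with constant probability. Finally, a test that looks only at the residual removes the effect of the truncation.

### 1.1 Related Work

**Exact Sampling.** The closest work is [FKT22], which combines learning with Coupling from the Past [PW96]. We know of no published improvement of its bound. We borrow its idea of balancing a comparison by discarding some outcomes. Also, Algorithm 1 generalizes a polynomial identity for $n=3$ that appears in a footnote there.

**Bernoulli Factories.** Polynomials with nonnegative coefficients underlie the dice enterprises of [MLNW22]. We use the Bernoulli race of [DHKN17], the linear factory of [Hub16], and a known factory for fractional powers (see [Men19]). The rejection kernels of [BBH18] turn coins into Gaussians up to an error in total variation, whereas we need an exact law for every bias. Gaussian tilting is used to cancel noise in Metropolis steps by the penalty method of [CD99].

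**Learning from Pairwise Comparisons.** Spectral error bounds appear in [SBB+16], and resistance bounds in [HOS19, Che23, HLX26]. Learning from adaptively chosen sets is studied in [KSTV26]. These works do not address exact sampling, and we do not use their estimators.

**Potential Theory.** Lemma 11(a) is a discrete analogue of an estimate of Brezis and Merle [BM91]. It is proved by the classical truncation of a potential at a level, which [HLX26] also apply to comparison graphs. The random measure in the proof of Lemma 10 is a finite Gaussian multiplicative chaos [Kah85].

### 1.2 Notation

Logarithms are natural, and $\mathbf 1_x$ is the $x$-th unit vector. For $e=\{x,y\}$ with $x<y$, let $b_e=\mathbf 1_x-\mathbf 1_y$. Nonnegative weights $w$ with connected support define the Laplacian $L_w=\sum_ew_eb_eb_e^\top$, its Fiedler eigenvalue $\lambda(w)$, and the effective resistances $R_w(e)=b_e^\top L_w^+b_e$. Set
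$$R(w)=\max_{x\ne y}R_w(\{x,y\}),\qquad r(w)=\max_{e\in\mathcal E}R_w(e),\qquad\kappa(w)=\sup_f\frac{\Psi(f)}{f^\top L_wf},$$
where we suppress the dependence of $\kappa$ on $\mathcal D$. If $L_w\succeq sL_{w'}$, each of these three quantities for $w$ is at most $1/s$ times its value for $w'$. Moreover,
$$8\kappa(w)\le R(w)\le2/\lambda(w),\qquad n-1\le r(\mathcal Q)\le\min\{R(\mathcal Q),1/\mathcal Q_{\min}\}.\tag{1}$$
The first inequality follows from Hoeffding's lemma and $(f(x)-f(y))^2\le R(w)f^\top L_wf$. The lower bound on $r$ follows from Foster's identity $\sum_e\mathcal Q(e)R_{\mathcal Q}(e)=n-1$. We refer to [LP16] for standard facts on electrical networks.

The *Fisher weights* are
$$c_{xy}=\mathcal Q(x,y)\frac{\mathcal D(x)\mathcal D(y)}{(\mathcal D(x)+\mathcal D(y))^2}.$$
Assumption 2 gives $c\ge\mathcal Q/(4\phi)$. Finally, $z$ is the vector $\log\mathcal D$ shifted to have coordinate sum zero, so that $e^{z_x}=Z\mathcal D(x)$ with $Z=\sum_xe^{z_x}$.

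## 2 A Lower Bound for Every Instance

A perfect sampler has to distinguish two targets at least as well as its own output does. This gives the following bound, proved in Appendix A.

**Theorem 3** (Lower Bound). *For all $\mathcal Q$, $\mathcal D$ and $m\ge1$,*
$$\mathrm{OPT}_m(\mathcal Q,\mathcal D)\ge\max\big\{8m\kappa(\mathcal Q),\ m(n-1)/4,\ \Omega(n\log n)\big\}.$$

## 3 An Exact Sampling Algorithm using Win Counts

For a batch of comparisons, let $\mathsf S$ be the multiset of compared pairs, and let $W_x$ be the number of wins of $x$. Let $a(\omega)$ be the coefficient of $\zeta^\omega=\prod_x\zeta_x^{\omega_x}$ in $p(\zeta)=\prod_{\{x,y\}\in\mathsf S}(\zeta_x+\zeta_y)$. Then
$$\Pr[W=\omega\mid\mathsf S]=a(\omega)\mathcal D^\omega/p(\mathcal D).\tag{2}$$
With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$t_{xy}=\frac{a(W)}{a(W-\mathbf 1_x+\mathbf 1_y)},\qquad s_x=\Big(\sum_{y\in[n]}t_{xy}\Big)^{-1}.$$

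> **Algorithm 1** (Exact Sampling using Win Counts). For $N=1,2,4,\dots$, repeat the following round $\lceil16\log(2/\delta)\rceil$ times.
>
> 1. Draw a $\mathrm{Poisson}(N)$ number of fresh comparisons.
> 2. Output $x$ and halt with probability $s_x/2$, for each $x\in[n]$. With the remaining probability, continue.

**Theorem 4** (Exact Sampling using Win Counts). *Let $\delta\in(0,1/4]$. Algorithm 1 is a perfect sampler with $m=1$. It draws $O(R(c)\log n\log(1/\delta))$ comparisons, both in expectation and with probability $1-\delta$. Each round can be implemented in expected time polynomial in $n$ and its number of comparisons.*

The first ingredient shows that Step 2 is well defined and exact.

**Lemma 5** (Removing One Win). *We have $\sum_xs_x\le1$, and $\mathbb E[s_x\mid\mathsf S]/\mathcal D(x)$ does not depend on $x$.*

*Proof.* The polynomial $p$ is real stable. Differentiation and setting a variable to zero preserve stability or give zero [Wag11]. For $x\ne y$, the coefficient of $\prod_{u\ne x,y}\zeta_u^{W_u}$ in $p$ is therefore a real-rooted form in $\zeta_x,\zeta_y$. By Newton's inequalities its coefficients are log-concave, so $t_{xy}t_{yx}\ge1$. Also $t_{xx}=1$. Summing only over indices with positive $s$, we get
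$$\sum_xs_x\ge\sum_{x,y}s_x^2t_{xy}=\frac12\sum_{x,y}\big(s_x^2t_{xy}+s_y^2t_{yx}\big)\ge\Big(\sum_xs_x\Big)^2.$$

Next, $s_x=h(W-\mathbf 1_x)/a(W)$, where $h(v)=(\sum_y1/a(v+\mathbf 1_y))^{-1}$. Since $h(v)>0$ implies $a(v+\mathbf 1_x)>0$ for all $x$, equation (2) gives
$$\mathbb E[s_x\mid\mathsf S]=\mathcal D(x)\sum_vh(v)\mathcal D^v/p(\mathcal D).\qquad\square$$

The second ingredient shows that Step 2 halts often.

**Lemma 6** (Moving One Win). *Let $P$ be the mass function of $(\mathsf S,W)$ for $\mathrm{Poisson}(N)$ comparisons. For $x\ne y$,*
$$\Pr\big[P(\mathsf S,W)>4P(\mathsf S,W-\mathbf 1_x+\mathbf 1_y)\big]\le2n\,e^{-N/(40R(c))}.$$

Lemma 6 and Theorem 4 are proved in Appendix B. Informal Theorem 2 then follows from (1), Theorem 3 and
$$R(c)\le4\phi R(\mathcal Q)\le64\phi\,\kappa(\mathcal Q)\log(1/\mathcal D_{\min}),$$
where the last step is Lemma 11(d).

## 4 An Instance-Optimal Algorithm using Gaussian Shifts

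We now state the main result. Let $q=\max\{\mathcal Q_{\min},\lambda(\mathcal Q)/(2n)\}$.

**Theorem 7** (Exact Sampling using Gaussian Shifts). *Given only $n$, $m$ and $\delta\in(0,1/4]$, Algorithm 2 is a perfect sampler. Under Assumption 2, it draws*
$$O\Big(\phi\,\big(\kappa(\mathcal Q)+r(\mathcal Q)\big)\big(m+\log\tfrac1\delta\big)+\frac{\phi}{q}\log\frac n\delta\Big)$$
*comparisons, both in expectation and with probability $1-\delta$. The implied constant is absolute.*

The running time is polynomial in $n$, $m$, $\log(1/\delta)$ and the number of comparisons. Here we count real arithmetic, exponentials, logarithms and draws from explicitly given one-dimensional densities as single operations.

**Corollary 8** (Instance Optimality). *Let $\phi=O(1)$, and suppose that either*

1. *$\mathcal Q_{\min}=\Omega(1/n)$; or*
2. *$r(\mathcal Q)=O(\kappa(\mathcal Q)+n)$ and $m\ge\log n/(nq)$.*

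*Then $\mathrm{OPT}_m(\mathcal Q,\mathcal D)=\Theta(m(\kappa(\mathcal Q)+n)+n\log n)$, and Algorithm 2 with $\delta=1/4$ has expected cost of this order.*

This is immediate from Theorems 3 and 7 and (1). The condition on $r$ holds, for example, for uniform comparisons on any edge-transitive graph, where $r=n-1$.

**From Coins to Gaussians.** The first step of the algorithm is the following conversion, proved in Appendix C.

**Lemma 9** (Gaussian Factory). *There are absolute constants $\epsilon,c_0,K_0>0$ with the following property. Let $K\ge K_0$ be an integer and $\sigma^2=\epsilon K$. There is a procedure that flips a coin of unknown log-odds $\Delta$ and returns $T\in\mathbb R\cup\{\perp\}$, such that:*

1. *For every $\Delta$, the law of $T$ given $T\ne\perp$ is $\mathcal N(\sigma^2\Delta,\sigma^2)$ conditioned on $[-4\sigma^2,4\sigma^2]$.*
2. *If $|\Delta|\le2$, then $\Pr[T=\perp]\le e^{-c_0K}$.*
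3. *The flips are used in independent attempts until $K$ attempts succeed. An attempt flips until a head and then until a tail. It succeeds with probability at least $e^{-|\Delta|}/2$.*

**The Shift Rule.** Given weights $w$, let $\Sigma=L_w^+$, with columns $\Sigma_x$. For $Y\in\mathbb R^n$, put
$$g_x(Y)=e^{Y_x-\Sigma_{xx}/2},\qquad M(Y)=\max_y\sum_ug_u(Y+\Sigma_y).$$
The rule $\mathrm{Shift}_w(Y)$ returns $x$ with probability $g_x(Y)/M(Y-\Sigma_x)$, and $\perp$ otherwise. These probabilities sum to at most one, because taking $y=x$ shows that $M(Y-\Sigma_x)\ge\sum_ug_u(Y)$. The next lemma is proved in Appendix D.

**Lemma 10** (Shift Rule). *Let $(T,Y)$ be jointly Gaussian vectors with $Y\sim\mathcal N(z,L_w^+)$. Let $\theta^x=\mathrm{Cov}(T,Y_x)$ and $X=\mathrm{Shift}_w(Y)$.*

1. *Given $X\ne\perp$, the item $X$ has law $\mathcal D$ and is independent of $T-\theta^X$.*
2. *If $\kappa(w)\le1/56$, then $\Pr[X\ne\perp]\ge1/8$.*

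**The Algorithm.** Let $\ell=\lceil C_0(m+\log(1/\delta))\rceil$ and $\tau=\lceil C_0\log(n/\delta)\rceil$, where $C_0$ is a large absolute constant.

> **Algorithm 2** (Exact Sampling using Gaussian Shifts). Run the following round for $N=1,2,4,\dots$ until it does not fail.
>
> 1. *Pilot.* Draw $N$ comparisons. For $e=\{x,y\}$ with $x<y$, let $N_e^+$ and $N_e^-$ count the wins of $x$ and $y$ on $e$. Put $K_e=\min\{N_e^+,N_e^-\}$ and $H=\{e:K_e\ge\tau\}$. Fail unless $H$ connects $[n]$. For $e\in H$, set $\widetilde\Delta_e=\log(N_e^+/N_e^-)$, $\sigma_e^2=\epsilon K_e$ and $w_e=\sigma_e^2/\ell$. Other pairs get weight zero.
> 2. *Convert.* In one stream of fresh comparisons, keep the two outcomes of each $e\in H$ with probabilities $K_e/N_e^+$ and $K_e/N_e^-$. This gives a coin with log-odds $\Delta_e=b_e^\top z-\widetilde\Delta_e$. Apply Lemma 9 with $K=K_e$ to all these coins in parallel, obtaining $T_e$. Fail if some $T_e=\perp$.
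> 3. *Split.* For $i\in[\ell]$ and $e\in H$, draw independent $U_e^i\sim\mathcal N(0,w_e)$. Set
> $$T_e^i=\frac{T_e}\ell+U_e^i-\frac1\ell\sum_jU_e^j,\qquad Y^i=L_w^+\sum_{e\in H}(T_e^i+w_e\widetilde\Delta_e)b_e.$$
> 4. *Sample.* Set $X_i=\mathrm{Shift}_w(Y^i)$ for $i\in[\ell]$.
> 5. *Check.* Let $\theta_e^x=w_eb_e^\top L_w^+\mathbf 1_x$, $\theta_e^\perp=0$ and $\bar\theta_e=\max_x|\theta_e^x|$. Fail unless at least $m$ of the $X_i$ differ from $\perp$ and
> $$\Big|T_e-\sum_i\theta_e^{X_i}\Big|\le4\sigma_e^2-\ell\bar\theta_e\quad\text{for all }e\in H.\tag{3}$$
> Otherwise, output the first $m$ of the $X_i$ that differ from $\perp$.

*Proof of Theorem 7.* We establish three claims about a single round.

**Claim 1** (Sample Quality). *Given that a round does not fail, its output has law $\mathcal D^{\otimes m}$.*

Condition on the pilot and on reaching Step 3. Coins of different pairs are independent, so the $T_e$ are independent truncated Gaussians. Let $\mathbb P_0$ describe Steps 3–5 when the $T_e\sim\mathcal N(\sigma_e^2\Delta_e,\sigma_e^2)$ are not truncated. The true law is $\mathbb P_0(\cdot\mid\mathcal W)$, where $\mathcal W=\{|T_e|\le4\sigma_e^2\text{ for all }e\in H\}$.

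Under $\mathbb P_0$, the $T_e^i$ are independent $\mathcal N(w_e\Delta_e,w_e)$ variables. Hence the pairs $(T^i,Y^i)$ are independent, $Y^i\sim\mathcal N(z,L_w^+)$, and $\mathrm{Cov}(T_e^i,Y_x^i)=\theta_e^x$.

Now reveal which $X_i$ equal $\perp$, together with all residuals $T^i-\theta^{X_i}$. By Lemma 10, the other $X_i$ are still independent with law $\mathcal D$. The event $\mathcal A$ that Step 5 accepts is determined by what we revealed, since $T_e=\sum_iT_e^i$. So the output has law $\mathcal D^{\otimes m}$ under $\mathbb P_0(\cdot\mid\mathcal A)$. Finally, (3) gives $\mathcal A\subseteq\mathcal W$, so conditioning on $\mathcal W$ as well changes nothing. This proves the claim. It also shows that the true acceptance probability is at least $\mathbb P_0(\mathcal A)$.

**Claim 2** (Cost of a Round). *For $k=\lceil\log(2/\delta)\rceil$, the number of comparisons in a round has $L^k$ norm $O(N)$.*

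Let $\mu_e^\pm=\mathbb EN_e^\pm$. Let $\Xi$ be the largest of the ratios $N_e^\pm/\mu_e^\pm$ and their inverses over $e\in H$, with $\Xi=1$ if $H$ is empty. For a binomial variable $B$ with mean $\mu$ and for $t\ge2$, Chernoff bounds give
$$\Pr[B\ge\max\{\tau,t\mu\}]\le e^{-\tau(\log t-1+1/t)}\le t^{-\tau/4},\qquad\Pr[\tau\le B\le\mu/t]\le e^{-t\tau/8}.$$
For the second bound, note that the event is empty unless $\mu\ge t\tau$. Therefore
$$\Pr[\Xi\ge t]\le2n^2t^{-\tau/8}.\tag{4}$$

Suppose that $\Xi\le t$. Then $|\Delta_e|\le2\log t$, so each attempt on $e$ succeeds with probability at least $1/(2t^2)$. Thus $\lceil2t^3K_e\rceil$ attempts suffice, except with probability $e^{-tK_e/8}$. These attempts involve at most $5t^3K_e$ waits for a specified kept outcome. Each comparison ends the current wait with probability at least $K_e/(tN)$. So $\lceil10t^4N\rceil$ comparisons end all the waits, except with probability $e^{-tK_e/8}$.

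By a union bound, the round costs more than $12t^4N$ with probability at most $3n^2t^{-\tau/8}\le t^{-\tau/16}$. Since $\tau\ge128k$, integrating this tail proves the claim.

**Claim 3** (Success of a Round). *A round fails with probability at most $\delta/2$ if*
$$N\ge N^\star:=448\,\phi\,\ell\,(\kappa(\mathcal Q)+r(\mathcal Q))/\epsilon+4\phi\tau/q.$$

Let $F=\{e:\mathcal Q(e)\ge q\}$. Pairs outside $F$ have weight below $\lambda(\mathcal Q)/(2n)$. Comparing with the complete graph shows that their Laplacian is at most $L_{\mathcal Q}/2$.

We have $\mu_e^\pm\ge N\mathcal Q(e)/(2\phi)$, which is at least $2\tau$ on $F$. By a Chernoff bound and (4), both $F\subseteq H$ and $\Xi\le2$ hold except with probability $O(n^2e^{-\Omega(\tau)})$. On this event, $|\Delta_e|\le2$ on $H$ and
$$L_w\succeq\frac{\epsilon N}{8\phi\ell}L_{\mathcal Q}.$$
In particular, $H$ is connected, $\kappa(w)\le1/56$ and $r(w)\le1/2$.

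By Lemma 9, Step 2 fails with probability at most $n^2e^{-c_0\tau}$. By Lemma 10, under $\mathbb P_0$ fewer than $m$ of the $X_i$ differ from $\perp$ with probability at most $e^{-\ell/64}$.

It remains to check (3). The potential $L_w^+b_e$ has mean zero and, by the maximum principle, oscillation $R_w(e)$. Hence $\ell\bar\theta_e\le\sigma_e^2r(w)\le\sigma_e^2/2$. So (3) holds whenever $|T_e|\le3\sigma_e^2$ for all $e$, which fails with $\mathbb P_0$-probability at most $n^2e^{-\epsilon\tau/2}$. For large $C_0$, these probabilities sum to at most $\delta/2$, proving the claim.

Every target satisfies Assumption 2 for some finite $\phi$, and the algorithm does not use $\phi$. Claims 1 and 3 therefore show that it is a perfect sampler. Past $N^\star$, the bound on the expected cost doubles in each round, while the probability of continuing drops by a factor of at least $8$. So the expected total cost is $O(N^\star)$.

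Finally, consider the rounds up to the first with $N\ge N^\star$. By Claim 2 and the inequalities of Minkowski and Markov, they cost $O(N^\star)$ except with probability $e^{-k}\le\delta/2$. The last of them fails with probability at most $\delta/2$. $\square$

**The Entries of Table 1.** On the path, Cauchy–Schwarz gives $|f(i)-f(1)|\le\sqrt{in\,f^\top L_{\mathcal Q}f}$. Under the geometric target, $\sqrt i$ is sub-Gaussian with an absolute constant, so $\kappa=O(n)$. For the two-mode target, taking $f(i)=ti$ with $t\to0$ gives $\kappa\ge\mathrm{Var}_{\mathcal D}(i)/2=\Omega(n^2)$, while $8\kappa\le R(\mathcal Q)=(n-1)^2$. On the grid, $R(\mathcal Q)=O(n\log n)$. Corollary 8 now gives the first three rows. On the complete graph, $R(\mathcal Q)=n-1$, and Theorems 3 and 4 give the last row.

## 5 Conclusion

For bounded ratios and $\mathcal Q_{\min}=\Omega(1/n)$, we have determined the cost of perfect sampling up to a constant factor on each instance. For a general $\mathcal Q$ and one sample, our bounds may still differ by a factor $O(\phi\log n\log(1/\mathcal D_{\min}))$. We do not know whether a single algorithm can be within a constant factor of the optimum there. The constants in Lemma 9 are large, so a practical version of that conversion would also be of interest, as would an extension to comparisons of many items.

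## A The Proof of Theorem 3 (Lower Bound)

Fix a perfect sampler with finite expected cost $\bar N$ on $\mathcal D$. For $f:[n]\to\mathbb R$, let $\mathcal D_f\propto\mathcal De^f$, so that $\mathrm{KL}(\mathcal D\|\mathcal D_f)=\Psi(f)$. Let $I(f)$ be the divergence from one comparison under $\mathcal D$ to one under $\mathcal D_f$.

We use the standard change of measure (see [KCG16]). By Wald's identity, the divergence between the two stopped transcripts is $\bar NI(f)$. The outputs have laws $\mathcal D^{\otimes m}$ and $\mathcal D_f^{\otimes m}$, so data processing gives
$$\bar N\,I(f)\ge m\Psi(f).\tag{5}$$

*The first bound.* Hoeffding's lemma, applied on each pair, gives $I(f)\le\frac18f^\top L_{\mathcal Q}f$. Hence $\bar N\ge8m\kappa(\mathcal Q)$.

*The second bound.* The degrees $d(y)=\sum_x\mathcal Q(x,y)$ sum to $2$. So some $y$ has $\mathcal D(y)\le1/2$ and $d(y)\le2/(n-1)$. For $f=t\mathbf 1_y$ with $t>0$, we have $I(f)\le td(y)$ and $\Psi(f)\ge t/2+\log\mathcal D(y)$. Letting $t\to\infty$ in (5) gives $\bar N\ge m(n-1)/4$.

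*The third bound.* For any $y$, consider the event that the sampler halts without having seen a pair containing $y$, and its first output is not $y$. This event has the same probability under $\mathcal D$ and under $\mathcal D_{t\mathbf 1_y}$. The latter probability is at most $1-\mathcal D_{t\mathbf 1_y}(y)$, which tends to zero. Hence, almost surely, at most one item is unseen when the sampler halts.

At least $n/2$ items have degree at most $4/n$. While $j$ of them are unseen, a comparison decreases $j$ with probability at most $4j/n$, and by at most two. So $j$ visits $\{2i,2i+1\}$ for each $1\le i\le n/4$, and
$$\bar N\ge\sum_{1\le i\le n/4}\frac n{4(2i+1)}=\Omega(n\log n).$$
For $n<4$, the second bound suffices. $\square$

## B The Proof of Theorem 4 (Exact Sampling using Win Counts)

### B.1 The Proof of Lemma 6

Record a win of $v$ over $u$ as an arrow $u\to v$. The arrow counts are independent Poisson variables with means at least $Nc_{uv}$. We may therefore generate them as follows. Give each item $u$ a Poisson process on $[0,\infty)$ that produces arrows $u\to v$ at rate $c_{uv}$. Take the arrows in $[0,N]$, and add independent Poisson numbers of extra arrows.

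We read these processes as stacks, as in [Wil96]. For each arrow that leaves $x$ or $y$ during $[0,N/4]$, send a particle along it, one particle at a time. A particle at $u\notin\{x,y\}$ reads the process of $u$ from its first unread time until the next arrow, and follows that arrow. It stops on reaching $\{x,y\}$. Let $\ell_u$ be the total time read at $u$, so that $\ell_x=\ell_y=N/4$.

By the strong Markov property, the unread parts are fresh Poisson processes, independent of the trajectories. The trajectories $(u_0,\dots,u_{k+1})$, with holding times $t_1,\dots,t_k$, form a Poisson process with intensity
$$\frac N4\prod_{i=0}^kc_{u_iu_{i+1}}\prod_{i=1}^k\exp\Big(-t_i\sum_vc_{u_iv}\Big)dt_i.$$
This intensity is invariant under reversal.

Let $B$ and $B'$ count the trajectories from $x$ to $y$ and from $y$ to $x$. They are independent Poisson variables with mean $N/(4R_c(\{x,y\}))$. Markov's inequality for $e^{(B-2B')/5}$ gives
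$$\Pr[B\ge2B']\le e^{-N/(40R(c))}.$$

For $u\notin\{x,y\}$, let $R_u\le R(c)$ be the resistance between $u$ and the set $\{x,y\}$. The number of trajectories that visit $u$ is Poisson with mean $N/(4R_u)$. Each spends there an independent exponential time of mean $R_u$. Thus $\mathbb Ee^{\ell_u/(2R_u)}=e^{N/(4R_u)}$, and $\Pr[\ell_u>N]\le e^{-N/(4R(c))}$. It follows that the event
$$\mathcal G=\{B<2B'\}\cap\{\ell_u\le N\text{ for all }u\}$$
fails with probability at most $ne^{-N/(40R(c))}$.

Now condition on the extra arrows, the unread parts, and the unordered collection of trajectories, forgetting the directions of those that join $x$ and $y$. This fixes every $\ell_u$ and $J=B+B'$, and leaves $B\sim\mathrm{Bin}(J,1/2)$. Reversing such a trajectory preserves the compared pairs and the wins of its interior items. Hence, if all $\ell_u\le N$, then $\mathsf S$ is fixed and $W=W_0+B(\mathbf 1_y-\mathbf 1_x)$ for a fixed $W_0$.

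If $b<2(J-b)$, then $\binom Jb\le2\binom J{b+1}$. Removing the conditioning, we obtain
$$\Pr[(\mathsf S,W)=(S,\omega),\ \mathcal G]\le2P(S,\omega-\mathbf 1_x+\mathbf 1_y).$$
Let $\mathcal B$ be the event in the lemma. Summing over its outcomes gives $\Pr[\mathcal B\cap\mathcal G]\le\Pr[\mathcal B]/2$. Therefore $\Pr[\mathcal B]\le2\Pr[\mathcal G^c]$. $\square$

### B.2 Correctness and Sample Complexity

By Lemma 5, a round that halts outputs a sample from $\mathcal D$. By (2),
$$s_x=\mathcal D(x)\Big(\sum_y\mathcal D(y)\frac{P(\mathsf S,W)}{P(\mathsf S,W-\mathbf 1_x+\mathbf 1_y)}\Big)^{-1}.$$
Let $N\ge40R(c)\log(4n^3)$. By Lemma 6, with probability at least $1/2$ all these ratios are at most $4$, in which case $\sum_xs_x\ge1/4$. So a round halts with probability at least $1/16$, and the algorithm passes such a value of $N$ with probability at most $\delta/2\le1/8$. A geometric sum bounds the expected cost. A Poisson tail bound for the rounds up to the first such $N$ gives the bound with probability $1-\delta$.

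### B.3 Efficient Implementation

We avoid computing the coefficients $a(\cdot)$ by using two known results.

- A uniformly random perfect matching of a bipartite graph that has one can be drawn exactly in expected polynomial time [GLMP24, Theorem 2].
- For $C\ge1$, a coin of unknown bias $\beta\le1/(2C)$ can be turned into a coin of bias $C\beta$ with $O(C)$ expected flips [Hub16].

**A coin of bias $s_x$.** Put $v=W-\mathbf 1_x$. Bipartite matching decides whether all $a(v+\mathbf 1_y)$ are positive. If they are not, then $s_x=0$. Otherwise $s_x=\pi(x)$, where $\pi(y)\propto1/a(v+\mathbf 1_y)$, so it suffices to sample from $\pi$.

We first simulate a comparison of any two items $y,y'$ under $\pi$. Give each item $u$ exactly $v_u$ slots, and give $y$ and $y'$ one extra slot each. Join each member of $\mathsf S$ to all slots of its two items. Join one dummy vertex to the two extra slots. The number of perfect matchings in which the dummy takes the extra slot of $y'$ is
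$$(v_y+1)\,a(v+\mathbf 1_y)\prod_uv_u!.$$
Draw a uniform perfect matching. If it is of this type, declare $y'$ the winner with probability $1/(v_y+1)$, and act symmetrically otherwise. Repeat until there is a winner. Then $y'$ wins with probability $\pi(y')/(\pi(y)+\pi(y'))$.

Now run Coupling from the Past with the random map that picks a uniform pair and moves its loser to its winner. This is the direct sampler of [FKT22] on the complete graph, and its output has law $\pi$. Two particles merge whenever their pair is picked, so the expected number of steps is $\sum_{k=2}^n\binom n2/\binom k2\le n^2$.

**Step 2 of Algorithm 1.** Let $s=\sum_xs_x\le1$. Choosing $x$ uniformly and flipping its coin gives a coin of bias $s/n$. Amplify it to bias $s/2$ and flip once. On heads, draw fresh uniform items and flip their coins until one succeeds, and output that item. This outputs $x$ with probability $s_x/2$, and uses $O(n)$ flips in expectation. $\square$

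## C The Proof of Lemma 9 (Gaussian Factory)

**Step 1: Smoothing the coin.** Let $p$ be the probability of heads, and let $s\in[0,1]$. Flip until the first head. If $j$ tails came before it, succeed with probability $\prod_{i=1}^j(1-s/i)$. By the binomial series, the overall success probability is $p^s$.

An *attempt* draws $s$ uniformly and runs this test. It then runs the test with exponent $1-s$ and with heads and tails exchanged. It succeeds if both tests do, which has probability
$$p^s(1-p)^{1-s}=(1-p)e^{s\Delta}\ge e^{-|\Delta|}/2.$$
This gives item 3.

Let $X$ be the sum of $s-1/2$ over $K$ successful attempts. Let $\rho$ be the density of a sum of $K$ independent uniform variables on $[-1/2,1/2]$, and let $\psi(\zeta)=\sinh(\zeta/2)/(\zeta/2)$. Then $X$ has density $\rho(x)e^{x\Delta}/\psi(\Delta)^K$. We will use the bound
$$\rho(x)\ge5^{-K}\qquad\text{for }|x|\le0.3K.\tag{6}$$
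To see it, keep the $i$-th partial sum of the uniform variables within $1/10$ of $ix/K$, for each $i<K$. Each step has probability $1/5$, and the last variable can then reach $x$.

**Step 2: Deconvolution.** Let $\gamma$ be the density of $\mathcal N(0,\sigma^2)$. We choose a large constant $A\ge40$, then a small $\epsilon\le\min\{A^{-2},10^{-4}\}$, and then a large $K_0$. Define the real function
$$\nu(v)=\frac1{2\pi}\int_{-A}^A\psi(i\theta)^Ke^{\sigma^2\theta^2/2-i\theta v}\,d\theta.$$
Since $|\psi(i\theta)|\le\min\{1,2/|\theta|\}$, we have $|\nu|\le Ae^{K/2}$, and Fourier inversion gives $|\gamma*\nu-\rho|\le A(2/A)^K$. Let $b\in\{1/4,1/3\}$ and $|x|\le(b-1/30)K$. A Gaussian tail bound and (6) yield
$$\Big|\int_{|v|\le bK}\gamma(x-v)\nu(v)\,dv-\rho(x)\Big|\le A(2/A)^K+2Ae^{K/2-K/(1800\epsilon)}\le2^{-K}\rho(x).\tag{7}$$

**Step 3: Positivity.** We claim that $\nu(v)>0$ for $|v|\le K/3$. Let $\Lambda=\log\psi$ on the real line. The function $\Lambda'$ is odd and $\Lambda'(10)>0.4$. So some $\beta\in[-10,10]$ satisfies $\Lambda'(\beta)-\epsilon\beta=v/K$. With the entire function $h(\zeta)=\psi(\zeta)e^{-\epsilon\zeta^2/2-\zeta v/K}$, we have
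$$\nu(v)=\frac1{2\pi i}\int_{-iA}^{iA}h(\zeta)^K\,d\zeta.$$

Move the contour to $\operatorname{Re}\zeta=\beta$. On the two horizontal segments, $|h|\le2e^4\cosh(5)/A$, whereas $h(\beta)\ge e^{-4}$. For large $A$, these segments contribute $O(2^{-K}h(\beta)^K)$.

On the vertical segment,
$$h(\beta+i\theta)=h(\beta)\,\chi_\beta(\theta)\,e^{\epsilon\theta^2/2},\qquad\chi_\beta(\theta)=\frac{\psi(\beta+i\theta)}{\psi(\beta)}e^{-i\theta\Lambda'(\beta)}.$$
Here $\chi_\beta$ is the characteristic function of a centered bounded variable with a density. Thus $|\chi_\beta(\theta)|<1$ for $\theta\ne0$, and $\chi_\beta(\theta)=1-\Lambda''(\beta)\theta^2/2+O(|\theta|^3)$ uniformly in $\beta$. By compactness, there is $c_1=c_1(A)>0$ such that $|\chi_\beta(\theta)|\le e^{-c_1\theta^2}$ for $|\theta|\le A$ and $|\beta|\le10$. In particular, $\Lambda''(\beta)\ge2c_1$.

Take $\epsilon\le c_1$. After rescaling $\theta$ by $\sqrt K$, dominated convergence gives
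$$\sqrt K\int_{-A}^A\big(\chi_\beta(\theta)e^{\epsilon\theta^2/2}\big)^Kd\theta\ \longrightarrow\ \sqrt{\frac{2\pi}{\Lambda''(\beta)-\epsilon}}\ \ge1,$$
uniformly in $\beta$. So for $K\ge K_0$ the vertical segment dominates, and $\nu(v)>0$.

**Step 4: The output.** Given $X=x$, return $T=t$ with density
$$\frac{\gamma(t)\,\nu(x-t)}{(1+2^{-K})\rho(x)}\ \mathbb 1\{|t|\le4\sigma^2,\ |x-t|\le K/4\},$$
and return $\perp$ with the remaining probability. By Step 3, this density is nonnegative. It vanishes unless $|x|\le0.3K$. For such $x$, Step 3 and (7) with $b=1/3$ show that its mass is at most one.

Integrating over $X$, we find that $T$ has density
$$\gamma(t)e^{t\Delta}\,\mathbb 1\{|t|\le4\sigma^2\}\cdot\frac{\int_{|v|\le K/4}\nu(v)e^{v\Delta}\,dv}{(1+2^{-K})\psi(\Delta)^K}.\tag{8}$$
The last factor does not depend on $t$, which proves item 1.

Now let $|\Delta|\le2$. By (7) with $b=1/4$, expression (8) without its indicator has integral at least
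$$\frac{1-2^{-K}}{1+2^{-K}}\Pr[|X|\le K/5].$$
Since $|\mathbb EX|\le K\Lambda'(2)<K/6$, Hoeffding's inequality shows that this is $1-e^{-\Omega(K)}$. The indicator multiplies the integral by $\Pr[|\mathcal N(\sigma^2\Delta,\sigma^2)|\le4\sigma^2]\ge1-2e^{-2\epsilon K}$. This proves item 2. $\square$

## D The Proof of Lemma 10 (Shift Rule)

Write $L=L_w$, $\Sigma=L^+$ and $\kappa=\kappa(w)$. The Green function centered at $\mathcal D$ is
$$G(x,y)=(\mathbf 1_x-\mathcal D)^\top\Sigma\,(\mathbf 1_y-\mathcal D).$$
It is positive semidefinite. Its columns $G_y=G(\cdot,y)$ satisfy $LG_y=\mathbf 1_y-\mathcal D$ and $\mathbb E_{\mathcal D}G_y=0$.

### D.1 Level Sets of the Green Function

**Lemma 11.** *Let $y\in[n]$, $t\ge0$ and $S=\{u:G(u,y)\ge t\}$.*

- (a) *$\mathcal D(S)\le e^{-t/(4\kappa)}$.*
- (b) *Every distribution $\pi$ on $S$ satisfies $\pi^\top G\pi\ge t$.*
- (c) *All entries of $G$ are at least $-32\kappa$.*
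- (d) *$R(w)\le16\kappa\log(1/\mathcal D_{\min})$.*

*Proof.* Let $h=\min\{G_y,t\}$ and $t'=t-\mathbb E_{\mathcal D}h\ge t$. Truncation is monotone and 1-Lipschitz, so
$$h^\top Lh\le h^\top LG_y=h(y)-\mathbb E_{\mathcal D}h\le t'.$$
On $S$ we have $h-\mathbb E_{\mathcal D}h=t'$. The definition of $\kappa$, applied to $h/(2\kappa)$, gives
$$\log\mathcal D(S)+\frac{t'}{2\kappa}\le\frac{t'}{4\kappa},$$
which proves (a). Cauchy–Schwarz gives $t'^2=\big((\pi-\mathcal D)^\top h\big)^2\le(\pi^\top G\pi)\,t'$, which proves (b).

For (c), let $G(x,y)=-\eta\le0$ be the smallest entry. By (a), the positive part of each column has $\mathcal D$-mean at most $4\kappa$. The same holds for its negative part, since the column is centered. Let $f=(-G_y-8\kappa)_+$ and $V=\{f>0\}$. Then $\mathbb E_{\mathcal D}f\le4\kappa$, and Markov's inequality gives $\mathcal D(V)\le1/2$.

On $V$ we have $Lf\le-LG_y\le\mathcal D$, and off $V$ we have $Lf\le0$. The entries of $Lf$ sum to zero. Hence $Lf=\mathcal D\,\mathbb 1_V-\pi'$ for a nonnegative vector $\pi'$ of total mass at most $1/2$. Therefore
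$$\eta-12\kappa\le f(x)-\mathbb E_{\mathcal D}f=G_x^\top Lf\le4\kappa+\eta/2,$$
and so $\eta\le32\kappa$.

For (d), apply (a) with $t=G(y,y)$ to get $G(y,y)\le4\kappa\log(1/\mathcal D(y))$. Then use $R_w(\{x,y\})\le2G(x,x)+2G(y,y)$. $\square$

### D.2 Exactness

Recall the Gaussian tilting formula: if a vector $V$ and a scalar $U$ are jointly Gaussian, then for nonnegative $F$,
$$\mathbb E\big[e^{U-\mathrm{Var}(U)/2}F(V)\big]=e^{\mathbb EU}\,\mathbb E\big[F(V+\mathrm{Cov}(V,U))\big].$$
Taking $U=Y_x$ and $V=(T,Y)$, we get
$$\mathbb E\big[\mathbb 1\{X=x\}F(T-\theta^x)\big]=\mathbb E\Big[g_x(Y)\frac{F(T-\theta^x)}{M(Y-\Sigma_x)}\Big]=\mathcal D(x)\,\mathbb E\Big[\frac{Z\,F(T)}{M(Y)}\Big].$$
The last expectation does not depend on $x$. This proves item 1, and shows that $\Pr[X\ne\perp]=\mathbb E[Z/M(Y)]$.

### D.3 Success Probability

We first center the noise at $\mathcal D$. Let $U=\mathcal D^\top(Y-z)$, which has variance $s=\mathcal D^\top\Sigma\mathcal D$. The vector with entries $\xi_u=Y_u-z_u-U$ has law $\mathcal N(0,G)$. Define
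$$\mu(u)=\mathcal D(u)e^{\xi_u-G(u,u)/2},\qquad\bar G(u)=\frac1n\sum_vG(u,v)=s-(\Sigma\mathcal D)_u=-\mathrm{Cov}(\xi_u,U).$$
Substituting $\Sigma_{uy}=G(u,y)-\bar G(u)-\bar G(y)+s$ into the definition of $M$ gives
$$\frac{M(Y)}Z=e^{U+s/2}\max_y\sum_u\mu(u)e^{G(u,y)-\bar G(y)}.$$
The tilting formula, applied to $-U$, then yields
$$\Pr[X\ne\perp]=\mathbb E\Big[\Big(\max_y\sum_u\mu(u)e^{G(u,y)+\bar G(u)-\bar G(y)}\Big)^{-1}\Big].\tag{9}$$

We control all $y$ at once through the single random variable
$$I=\sum_{u,v}\mu(u)\mu(v)e^{6G(u,v)}.$$
Let $S=\{G_y\ge t\}$ with $t\ge0$. Apply Jensen's inequality and Lemma 11(b) to the normalized restriction of $\mu$ to $S$. This gives $I\ge\mu(S)^2e^{6t}$. In the same way, $G\succeq0$ gives $I\ge\mu([n])^2$. Hence, for every $y$,
$$\sum_u\mu(u)e^{2G(u,y)}\le\sqrt I\Big(1+\int_0^\infty2e^{2t}e^{-3t}\,dt\Big)=3\sqrt I.$$
By convexity,
$$e^{G(u,y)+\bar G(u)}\le\frac12e^{2G(u,y)}+\frac1{2n}\sum_ve^{2G(u,v)}.$$
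Also, $-\bar G(y)\le32\kappa$ by Lemma 11(c). So the maximum in (9) is at most $3e^{32\kappa}\sqrt I$.

Finally, let $\kappa\le1/56$. Lemma 11(a) gives
$$\mathbb EI=\sum_{u,v}\mathcal D(u)\mathcal D(v)e^{7G(u,v)}\le1+\int_0^\infty7e^{7t}e^{-14t}\,dt=2.$$
By (9) and Jensen's inequality,
$$\Pr[X\ne\perp]\ge\frac{e^{-4/7}}{3\sqrt2}>\frac18.$$
This proves item 2. $\square$
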